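\documentclass[11pt]{article}
\usepackage[margin=1in,letterpaper]{geometry}
\usepackage{amsmath,amssymb,amsthm,algorithm,algorithmic,enumitem,microtype,hyperref}
\allowdisplaybreaks

\newcommand{\reals}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Prob}{\mathbb{P}}
\newcommand{\cO}{\mathcal{O}}
\newcommand{\norm}[1]{\|#1\|}
\newcommand{\inner}[1]{\langle #1\rangle}
\newcommand{\tr}{\operatorname{tr}}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{assumption}{Assumption}

\title{Minimax Rates and Conditional Gradient Methods for\\ Smooth Convex Optimization under Constrained Interpolation}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We study stochastic optimization over a compact convex set of diameter $D$ when the random losses are convex, are $L$-smooth in the Euclidean norm, and share a minimizer over the set. Their gradients at this minimizer may be random, with norm up to $G\le LD$, so the noise need not vanish there. For every feasible set, we show that the minimax error from $N$ samples is $\Theta(LD^2/N+Gr_N)$ with universal constants. Here $r_N$ is the worst-case error of a single linear minimization on $1$-Lipschitz linear losses that share a minimizer. For $G=LD$, the rate is $LD^2/N$ on Euclidean balls, is within a factor logarithmic in the dimension of this on simplices, $\ell_1$ balls and nuclear norm balls, and is $LD^2/\sqrt N$ on cubes of dimension at least $N$. We give a conditional gradient method that attains these bounds for these sets, with $\cO(LD^2/\epsilon)$ linear minimizations for accuracy $\epsilon$. On every set, it matches up to a factor $\cO(K)$ any estimator whose guarantee worsens by at most $K\ge1$ times the amount by which interpolation fails.
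\end{abstract}

\section{Introduction}
This paper is about the problem
\begin{equation}\label{eq:sopt}
\min_{x\in\Omega}\ \big\{f(x):=\E_\xi[F(x,\xi)]\big\},
\end{equation}
where $\Omega\subset\reals^d$ is compact and convex and each loss $F(\cdot,\xi)$ is smooth and convex. Conditional gradient methods~\cite{jaggi,lanzhou} access it through a Stochastic First-order Oracle (SFO), which evaluates $\nabla F(x,\xi)$, and a Linear Minimization Oracle (LMO), which minimizes a linear function over $\Omega$. The problem \emph{interpolates} if one point is optimal for almost every loss. Without constraints, the effect of this property is well understood. All stochastic gradients vanish at the common minimizer, and the number of samples needed for accuracy $\epsilon$ drops from $\epsilon^{-2}$ to $\epsilon^{-1}$~\cite{sst,vaswani,woodworth}.

Xiao, Balasubramanian and Ghadimi~\cite{xiao} asked whether constrained problems and projection-free methods benefit too. They observed that the gradient at a constrained optimum may be nonzero, and assumed instead that its variance is bounded by a multiple of the optimality gap. Under this condition they obtained $\cO(\epsilon^{-1.5})$ SFO calls and $\cO(\epsilon^{-1})$ LMO calls. With projections, $\cO(\epsilon^{-1})$ SFO calls suffice under conditions of this kind~\cite{ilandarideva}. Such conditions force all losses to have the \emph{same} gradient at the optimum. As D'Orazio et al.~\cite{dorazio} pointed out, sharing a constrained minimizer does not imply this: the negative gradients only have to lie in the same normal cone. For that weaker property they proved an $\cO(1/N)$ bound on a Bregman divergence to the solution, which in general does not control the optimality gap. Fast convergence is also known under additional growth conditions~\cite{asiduchi,chadha}. Without them, we know of no general bound on the optimality gap better than the $\cO(N^{-1/2})$ that holds with no interpolation at all.

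We therefore ask: \emph{if the losses share a minimizer over $\Omega$, how many samples are needed, and can a projection-free method make do with that many?} The answer depends on the faces of $\Omega$. Our results, for losses that are individually convex and smooth in the Euclidean norm (see Section~\ref{sec:assumptions}), are as follows.
\begin{enumerate}[leftmargin=20pt]
\item Suppose that the gradients at the minimizer have norm at most $G\le LD$. For every $\Omega$ and every sample size $N$, we determine the minimax error up to universal constants (Theorem~\ref{thm:lower}). It is $LD^2/N$ plus the worst-case error of \emph{one} LMO call on linear losses. In particular, if that call can overfit, then every method fails on some smooth problem.
\item We characterize the error of this call, up to a factor $\cO(\log^3(2N))$, by the cube-like configurations of faces in $\Omega$ (Theorem~\ref{thm:cubes}), and we evaluate it on standard sets (Theorem~\ref{thm:examples}). The $1/N$ rate survives on Euclidean balls. It survives up to a logarithm of the dimension on simplices, $\ell_1$ balls and nuclear norm balls. On cubes of dimension at least $N$ and with $G=LD$, interpolation does not improve the rate.
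\item We give a projection-free method that needs no knowledge of the geometry of $\Omega$ beyond its diameter (Theorem~\ref{thm:upper}). On the sets above that admit a fast rate, it uses $\cO(\epsilon^{-1})$ LMO calls and, up to that logarithm, $\cO(\epsilon^{-1})$ SFO calls. On every set, and for $G\le LD$, it matches any estimator that tolerates inexact interpolation, in the sense of Corollary~\ref{cor:universal}. Projected stochastic gradient descent with batches of size at most $\sqrt N$ can have error $\Omega(N^{-1/2})$ already on the simplex (Proposition~\ref{prop:sgd}).
\end{enumerate}
The first result says that, in this setting, learning is equivalent to one-sided uniform convergence for linear losses. This resembles the situation in binary classification~\cite{blumer}. In general stochastic convex optimization, by contrast, learning is possible without uniform convergence of the losses~\cite{ssss}. The geometry of the feasible set is known to affect stochastic rates in other ways, through curvature~\cite{tsuchiya} and in local minimax theory~\cite{duchiruan,yangyuan}. Those results do not concern interpolation.

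\section{Preliminaries and Assumptions}\label{sec:assumptions}
All norms are Euclidean (Frobenius for matrices). The set $\Omega$ has diameter $D>0$, and $x^*$ is a minimizer of $f$ over $\Omega$. The letters $c,C$ denote positive universal constants, and $\asymp$ means equality up to such constants. For each $\xi$, let $x_\xi$ minimize $F(\cdot,\xi)$ over $\Omega$, and put $s_\xi:=\nabla F(x_\xi,\xi)$. By Proposition~\ref{prop:split}, this vector does not depend on the choice of $x_\xi$.

\begin{assumption}\label{ass:main}
The losses are integrable. Almost surely, $F(\cdot,\xi)$ is convex on $\reals^d$, its gradient is $L$-Lipschitz, and $\norm{s_\xi}\le G$. Here $L>0$ and $G\ge0$.
\end{assumption}

We write $\mathcal F(L,G)$ for the class of problems on $\Omega$ that satisfy Assumption~\ref{ass:main}. The condition $G\le LD$, which can be arranged by enlarging $L$, is needed only for the optimality statements.

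\subsection{Interpolation in the Constrained Setting}
Following~\cite{dorazio}, we measure the failure of interpolation by
\[
\Delta:=f(x^*)-\E_\xi\Big[\min_{x\in\Omega}F(x,\xi)\Big]\ \ge 0 .
\]
\emph{Constrained interpolation} means $\Delta=0$, that is, $x^*$ minimizes almost every loss over $\Omega$. The classical notion is the special case $\Delta=G=0$. The variance-based weak growth condition of~\cite{xiao} is
\begin{equation}\label{eq:wgc}
\E_\xi\norm{\nabla F(x,\xi)-\nabla f(x)}^2\le 2\rho L\,[f(x)-f(x^*)]\qquad\text{for all }x\in\Omega .
\end{equation}
To compare these notions, we split each loss into a linear part and a smooth part. Define
\[
\ell(x,s):=\inner{s,x}-\min_{y\in\Omega}\inner{s,y},\qquad
B(x,\xi):=F(x,\xi)-F(x_\xi,\xi)-\inner{s_\xi,x-x_\xi}.
\]
The \emph{slack} $\ell(\cdot,s)$ is affine on $\reals^d$ and takes values in $[0,D\norm s]$ on $\Omega$. Put $B(x):=\E_\xi B(x,\xi)$. For a distribution $P$ on $\reals^d$ with bounded support, put $\ell_P(x):=\E_{s\sim P}\,\ell(x,s)$.

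\begin{proposition}\label{prop:split}
Let Assumption~\ref{ass:main} hold, and let $P$ be the law of $s_\xi$.
\begin{itemize}[leftmargin=22pt,itemsep=1pt]
\item[(a)] We have $\norm{\nabla B(x,\xi)}^2\le 2LB(x,\xi)$, and for $x\in\Omega$,
\begin{equation}\label{eq:split}
f(x)-f(x^*)+\Delta=\ell_P(x)+B(x),\qquad 0\le B(x)\le LD^2/2 .
\end{equation}
\item[(b)] The gradient of $F(\cdot,\xi)$ equals $s_\xi$ at each of its minimizers over $\Omega$.
\item[(c)] If~\eqref{eq:wgc} holds, then $\Delta=0$ and $P$ is the point mass at $\nabla f(x^*)$.
\end{itemize}
\end{proposition}

\subsection{The Error of One Linear Minimization}
Let $s_1,\dots,s_n$ be i.i.d.\ from $P$, and put $\hat\ell_n(x):=\frac1n\sum_{i=1}^n\ell(x,s_i)$. For $\kappa\in[1,\infty]$, with the convention $\infty\cdot0=0$, define
\begin{equation}\label{eq:r}
r_n^\kappa(P):=\E\sup_{x\in\Omega}\big(\ell_P(x)-\kappa\,\hat\ell_n(x)\big)_+,\qquad
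r_n^\kappa(\Omega):=\sup_P\,r_n^\kappa(P).
\end{equation}
The last supremum is over distributions on the unit ball. By homogeneity, $r_n^\kappa(P)\le G\,r_n^\kappa(\Omega)$ when $P$ lives on the ball of radius $G$.

To interpret~\eqref{eq:r}, suppose that the linear losses $\inner{s,\cdot}$ with $s\sim P$ share a minimizer. Then $\ell_P$ is their optimality gap, and $\{x\in\Omega:\hat\ell_n(x)=0\}$ is the set of valid LMO answers to the query $\frac1n\sum_i s_i$. So $r_n^\infty(P)$ is the expected error of the worst answer. A finite $\kappa$ also takes approximate answers into account.

\begin{lemma}\label{lem:basic}
The quantity $r_n^\kappa(\Omega)$ is nonincreasing in $n$ and in $\kappa$. Moreover,
\[
\frac{D}{4n}\le r_n^\kappa(\Omega)\le\frac{2D}{\sqrt n},\qquad\text{and}\qquad k\,r_k^\kappa(\Omega)\le 2n\,r_n^\kappa(\Omega)\quad\text{for }k\le n .
\]
\end{lemma}

\subsection{Motivating Examples}\label{sec:motivation}
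\textbf{Mixtures of classifiers.} Fair classification is a motivating application in~\cite{xiao}. In the formulation of~\cite{agarwal}, $x$ is a distribution over base classifiers and is subject to linear inequalities. Suppose there are $p$ classifiers and $k$ inequalities, and let $a_\xi\in\{0,1\}^p$ record which classifiers err on $\xi$. Take $F(x,\xi)=\varphi(\inner{a_\xi,x})$, where $\varphi$ is smooth and convex with $\varphi'(0)>0$. The error rate of the randomized classifier and the logistic loss of the weighted vote are both of this form. If some feasible mixture never errs, then $\Delta=0$. However, $s_\xi=\varphi'(0)a_\xi$, so~\eqref{eq:wgc} fails for every $\rho$ unless $a_\xi$ is constant. Counting basic solutions shows that $\Omega$ has at most $\binom{p+k}{k+1}$ vertices.

\medskip\noindent
\textbf{Matrices with a common null vector.} Let $\mathcal S_m$ be the set of $m\times m$ positive semidefinite matrices of trace one. Take $F(X,\xi)=\varphi(\inner{A_\xi,X})$ on $\mathcal S_m$, where the matrices $A_\xi\succeq0$ are bounded and have a common null vector. Again $\Delta=0$, while $s_\xi=\varphi'(0)A_\xi$ is random.

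\section{Complexities under Constrained Interpolation}
We give the algorithm first, then the lower bounds, and then the geometry of $r_n^\kappa$. All proofs are in the supplementary document.

\subsection{Anchored Stochastic Conditional Gradient Sliding}
We build on the stochastic conditional gradient sliding (SCGS) method of Lan and Zhou~\cite{lanzhou}. Its inner routine $\mathrm{ICG}(g,u,\beta,\eta)$ applies the Frank--Wolfe method to $\inner{g,y}+\frac\beta2\norm{y-u}^2$. By~\cite[Theorem 2.2]{lanzhou}, after $\cO(1+\beta D^2/\eta)$ LMO calls it returns $y\in\Omega$ such that
\begin{equation}\label{eq:icg}
\inner{g+\beta(y-u),\,y-x}\le\eta\qquad\text{for all }x\in\Omega .
\end{equation}
Iteration $t$ draws fresh samples $\xi_{t,1},\dots,\xi_{t,b}$ and uses one of the estimators
\begin{align}
g_t&=\frac1b\sum_{i=1}^b\nabla F(z_t,\xi_{t,i}),\label{eq:plain}\\
g_t&=\tilde g+\frac1b\sum_{i=1}^b\big[\nabla F(z_t,\xi_{t,i})-\nabla F(\tilde x,\xi_{t,i})\big].\label{eq:anchored}
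\end{align}
The second is the control variate of~\cite{svrg}, which was combined with sliding in~\cite{hazanluo}. It evaluates each sampled loss at two points, and we count this as two SFO calls.

\begin{algorithm}[ht]
\caption{SCGS}\label{alg:scgs}
\begin{algorithmic}
\STATE \textbf{Input:} $x_0=y_0\in\Omega$, horizon $T$, batch size $b$, a gradient estimator
\FOR{$t=1,\dots,T$}
\STATE $\gamma_t=2/(t+1)$ and $z_t=(1-\gamma_t)x_{t-1}+\gamma_ty_{t-1}$
\STATE Form $g_t$, and let $y_t=\mathrm{ICG}\big(g_t,\,y_{t-1},\,4L/t,\,LD^2/(tT)\big)$
\STATE $x_t=(1-\gamma_t)x_{t-1}+\gamma_ty_t$
\ENDFOR
\STATE \textbf{Output:} $x_T$
\end{algorithmic}
\end{algorithm}

\begin{algorithm}[ht]
\caption{Anchored SCGS}\label{alg:anchored}
\begin{algorithmic}
\STATE \textbf{Input:} $x_0\in\Omega$, horizon $T$, batch sizes $b$ and $n$
\STATE 1. Run Algorithm~\ref{alg:scgs} with the estimator~\eqref{eq:plain}, and call its output $\tilde x$.
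\STATE 2. Draw fresh samples $\zeta_1,\dots,\zeta_n$, and let $\tilde g=\frac1n\sum_{i=1}^n\nabla F(\tilde x,\zeta_i)$.
\STATE 3. Run Algorithm~\ref{alg:scgs} with the estimator~\eqref{eq:anchored}, and call its output $\hat x$.
\STATE \textbf{Output:} $\hat x$
\end{algorithmic}
\end{algorithm}

\begin{theorem}\label{thm:upper}
Let Assumption~\ref{ass:main} hold, let $P$ be the law of $s_\xi$, and fix $T\ge1$ and $\lambda\in(0,1]$. The following bounds hold simultaneously for all $\kappa\in[1,\infty)$.
\begin{itemize}[leftmargin=22pt,itemsep=1pt]
\item[(a)] Algorithm~\ref{alg:scgs} with the estimator~\eqref{eq:plain} and $b\ge12T/\lambda$ satisfies
\[
\E[f(x_T)-f(x^*)]\le\Big(\kappa\big(1+\tfrac\lambda7\big)-1\Big)\Delta+\frac{13\kappa LD^2}{T^2}+r_b^\kappa(P).
\]
It makes $bT$ SFO calls and $\cO(T^2)$ LMO calls.
\item[(b)] Algorithm~\ref{alg:anchored} with $b=\lceil12T/\lambda\rceil$ and $n\ge T^2/\lambda$ satisfies
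\[
\E[f(\hat x)-f(x^*)]\le\Big(\kappa\big(1+\tfrac\lambda2\big)-1\Big)\Delta+\frac{22\kappa LD^2}{T^2}+r_n^\kappa(P).
\]
It makes at most $40n$ SFO calls and $\cO(T^2)$ LMO calls.
\end{itemize}
\end{theorem}

Suppose that $\Delta=0$ and $r_n^2(\Omega)=\cO(1/n)$, and take $\lambda=1$ and $\kappa=2$. Part~(a) then gives $\cO(\epsilon^{-1.5})$ SFO calls, the exponent of~\cite{xiao}, although the noise does not vanish. Part~(b) gives $\cO(\epsilon^{-1})$. Both use $\cO(\epsilon^{-1})$ LMO calls. If~\eqref{eq:wgc} holds as well, then $r_b^\kappa(P)=0$, and part~(a) already gives $\cO(\epsilon^{-1})$ SFO calls on every set. Note that the first-order results of~\cite{xiao} do not assume convexity or smoothness of the individual losses, whereas ours do.

The method works for the following reason. Step~1 need not find a good solution, but on every set it makes the smooth part $B(\tilde x)$ small; this is similar in spirit to~\cite[Theorem 3]{dorazio}. Hence $\nabla F(\tilde x,\xi)$ is close to the unknown vector $s_\xi$ in mean square. Subtracting it removes the noise that does not vanish. The linear part of the problem is then estimated only once, from a single large batch.

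\subsection{Lower Bounds and the Minimax Rate}
An \emph{estimator} with $N$ samples observes $N$ i.i.d.\ loss functions in full and returns a point $\hat x\in\Omega$. It may be randomized, knows $\Omega$, $L$ and $G$, and has unlimited computation. Every method that makes at most $N$ SFO calls and has feasible output is such an estimator. The minimax error under constrained interpolation is
\[
\mathcal M_N(\Omega):=\inf_{\hat x}\ \sup\big\{\E[f(\hat x)-f(x^*)]:\ \text{problems in }\mathcal F(L,G)\text{ with }\Delta=0\big\}.
\]

\begin{theorem}\label{thm:lower}
Let $\Omega$ be any compact convex set of diameter $D>0$, let $G\le LD$, and let $N\ge1$.
\begin{itemize}[leftmargin=22pt,itemsep=1pt]
\item[(a)] For every $\kappa\in[128,\infty]$ and every estimator with $N$ samples, some problem in $\mathcal F(L,G)$ has
\[
\E[f(\hat x)-f(x^*)]\ \ge\ c\Big(\kappa\Delta+\frac{LD^2}{N}+G\,r_N^\kappa(\Omega)\Big).
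\]
For $\kappa=\infty$, this problem has $\Delta=0$.
\item[(b)] We have
\[
\mathcal M_N(\Omega)\ \asymp\ \frac{LD^2}{N}+G\,r_N^\infty(\Omega).
\]
This remains true if the supremum in~\eqref{eq:r} is restricted to distributions whose linear losses share a minimizer over $\Omega$.
\end{itemize}
\end{theorem}

Linear losses alone cannot prove the lower bound, because an estimator may choose among the LMO answers with care. For example, take $\Omega=\{x\ge0:\norm x\le1\}$ with $d\ge N$. A vector $s$ with a negative coordinate has a unique minimizer over $\Omega$, and every other $s$ is minimized at $0$. So linear interpolation problems can be solved with error $GD/N$: return the unique minimizer if one was observed, and $0$ otherwise. Yet Theorem~\ref{thm:cubes} below, applied to the coordinate vectors $e_1,\dots,e_N$ and height $N^{-1/2}$, gives $r_N^\infty(\Omega)\ge1/(8\sqrt N)$. Our proof adds one squared hinge loss that \emph{forces} the estimator to overfit an auxiliary sample. This loss is smooth because the auxiliary sample mean is close to the true mean.

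The upper bound in part~(b) is a statement about samples, since its estimator minimizes individual losses exactly. The efficient method is optimal on every set in the following sense.

\begin{corollary}\label{cor:universal}
Let $G\le LD$, $K\ge1$ and $0<\epsilon\le LD^2$. Suppose that some estimator with $N$ samples satisfies $\E[f(\hat x)-f(x^*)]\le K\Delta+\epsilon$ on all of $\mathcal F(L,G)$. Then Algorithm~\ref{alg:anchored} with $T=\lceil\sqrt{LD^2/\epsilon}\,\rceil$, $b=12T$ and $n=\max\{N,T^2\}$ has expected error at most $CK(\Delta+\epsilon)$ on $\mathcal F(L,G)$. Its numbers of SFO and LMO calls are $\cO(N)$ and $\cO(LD^2/\epsilon)$.
\end{corollary}

On high-dimensional simplices, this LMO count cannot be improved by methods that output convex combinations of LMO answers, even with exact gradients~\cite{jaggi}.

\subsection{The Role of the Feasible Set}
Let $\kappa\in[2,\infty]$. Vectors $s_1,\dots,s_k$ of norm at most one form a \emph{$\kappa$-cube of dimension $k$ and height $h>0$} if, for every $I\subset\{1,\dots,k\}$, some $x_I\in\Omega$ satisfies
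\[
\ell(x_I,s_i)\ge h\quad(i\in I),\qquad\qquad \ell(x_I,s_i)\le h/\kappa\quad(i\notin I).
\]
For $\kappa=\infty$, this asks for $k$ supporting hyperplanes such that a feasible point can lie on any chosen subfamily while staying far from the rest. Let $q_n^\kappa(\Omega)$ be the supremum of $kh$ over all $\kappa$-cubes with $k\le n$. Let $w(\Omega):=\E\max_{x\in\Omega}\inner{Z,x}$ be the Gaussian width, where $Z$ is a standard normal vector.

\begin{theorem}\label{thm:cubes}
For every compact convex $\Omega\subset\reals^d$ of diameter $D>0$, every $\kappa\in[2,\infty]$ and every $n\ge1$,
\[
\frac{q_n^{8\kappa}(\Omega)}{8n}\ \le\ r_n^{2\kappa}(\Omega)\ \le\ C\log^3(2n)\,\frac{q_n^{\kappa}(\Omega)}{n},
\qquad\quad q_n^\kappa(\Omega)\le6\,w(\Omega)\le3D\sqrt d .
\]
\end{theorem}

For $\kappa=\infty$, both sides involve the same quantity. Hence, for $G\le LD$, the minimax error is $(LD^2+Gq_N^\infty(\Omega))/N$ up to a factor $\cO(\log^3(2N))$. The dimension enters at most through $\sqrt d$. For standard sets we can say more.

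\begin{theorem}\label{thm:examples}
Let $n\ge1$ and $\kappa\in[2,\infty]$.
\begin{itemize}[leftmargin=22pt,itemsep=1pt]
\item[(a)] If $\Omega$ is a linear image of $\mathcal S_m$, then $r_n^{1+\lambda}(\Omega)\le2D\log(m+1)/(\lambda n)$ for all $\lambda\in(0,1]$. This covers polytopes with $m$ vertices, and nuclear norm balls in $\reals^{p\times q}$ with $m=p+q$.
\item[(b)] If $\Omega$ is $\mathcal S_m$ or the standard simplex in $\reals^m$, with $m\ge2$ and $n\ge m\log m$, then $r_n^\kappa(\Omega)\asymp D\log(m)/n$.
\item[(c)] If $\Omega$ is a Euclidean ball, then $r_n^\kappa(\Omega)\asymp D/n$.
\item[(d)] If $\Omega=[0,a]^d$, then $r_n^\kappa(\Omega)\asymp D\min\{\sqrt d/n,\ 1/\sqrt n\}$.
\end{itemize}
\end{theorem}

In cases (b)--(d) we have $r_n^2\asymp r_n^\infty$. So for $G\le LD$, Algorithm~\ref{alg:anchored} with $\lambda=1$ and $T=\lfloor\sqrt n\rfloor$ is minimax optimal there up to constants. Case~(a) yields the following complexities, which also cover inexact interpolation.

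\begin{corollary}\label{cor:spectral}
Let Assumption~\ref{ass:main} hold, let $\Omega$ be a linear image of $\mathcal S_m$, and let $\bar\Delta\ge\Delta$ be known. For $0<\epsilon\le LD^2$, Algorithm~\ref{alg:anchored} with suitable parameters has expected error at most $\epsilon$, and its numbers of SFO and LMO calls are
\[
\cO\Big(\frac{LD^2+GD\log(m+1)}{\epsilon}\Big(1+\frac{\bar\Delta}{\epsilon}\Big)\Big)
\qquad\text{and}\qquad \cO\Big(\frac{LD^2}{\epsilon}\Big).
\]
\end{corollary}

For the polytope of Section~\ref{sec:motivation}, $\log m\le(k+1)\log(p+k)$. Finally, the method that is optimal under classical interpolation does not attain these rates. The cause is related to its failure to identify active constraints~\cite{duchiruan}.

\begin{proposition}\label{prop:sgd}
For every $N\ge1$, there is a problem on the standard simplex in dimension $\cO(\sqrt N)$, with linear losses, $G=1$ and $\Delta=0$, that has the following property. Run projected stochastic gradient descent from the barycenter, with arbitrary nonnegative step sizes and with deterministic batch sizes that are at most $\sqrt N$ and sum to at most $N$. Then every convex combination of its iterates has expected error at least $1/(8\sqrt N)$.
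\end{proposition}

On the same problem, Algorithm~\ref{alg:anchored} run with $L=1$ has error $\cO(\log(2N)/N)$ after $\cO(N)$ SFO calls.

\section{Discussions}
Three questions remain open. First, on a set where $r_n^\infty$ is much smaller than $r_n^\kappa$ for moderate $\kappa$, we do not know whether the rate of Theorem~\ref{thm:lower}(b) can be reached with $\cO(N)$ SFO calls. By part~(a), a method that does so must be sensitive to small violations of interpolation. Second, Algorithm~\ref{alg:anchored} evaluates some losses at two points. We do not know whether one evaluation per sample permits the same SFO and LMO counts together. Third, our analysis uses Euclidean smoothness and convexity of the individual losses. It would be useful to have a counterpart for other norms, since the Euclidean constants in Section~\ref{sec:motivation} can grow with the number of classifiers.

\clearpage
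\begin{center}\textbf{SUPPLEMENTARY DOCUMENT}\end{center}
\appendix

\section{Proofs for Section~\ref{sec:assumptions}}

\begin{proof}[Proof of Proposition~\ref{prop:split}]
By first-order optimality, $x_\xi$ minimizes $\inner{s_\xi,\cdot}$ over $\Omega$. Hence $\ell(x,s_\xi)=\inner{s_\xi,x-x_\xi}$, and
\begin{equation}\label{eq:split-sample}
F(x,\xi)-F(x_\xi,\xi)=\ell(x,s_\xi)+B(x,\xi).
\end{equation}
Convexity and smoothness give $0\le B(x,\xi)\le\frac L2\norm{x-x_\xi}^2$ on $\reals^d$. Taking expectations proves~\eqref{eq:split}. A gradient step with step size $1/L$ decreases $B(\cdot,\xi)$ by at least $\norm{\nabla B(x,\xi)}^2/(2L)$. Since $B(\cdot,\xi)\ge0$, this completes~(a).

If $x$ minimizes $F(\cdot,\xi)$ over $\Omega$, then both terms on the right of~\eqref{eq:split-sample} vanish. By~(a), $\nabla F(x,\xi)-s_\xi=\nabla B(x,\xi)=0$, which is~(b).

At $x=x^*$, condition~\eqref{eq:wgc} gives $\nabla F(x^*,\xi)=\nabla f(x^*)$ almost surely. So $x^*$ satisfies the optimality condition of almost every loss, and (c) follows from convexity and~(b).
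\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:basic}]
Monotonicity in $\kappa$ holds because $\hat\ell_n\ge0$. For finite $\kappa$, the supremum in~\eqref{eq:r} is a convex function of $\hat\ell_n$, and $\hat\ell_{n+1}$ is the average of its $n+1$ leave-one-out versions. This gives monotonicity in $n$. For $\kappa=\infty$, the set $\{\hat\ell_n=0\}$ shrinks as $n$ grows.

Fix $x_0\in\Omega$. For $P$ on the unit ball and $x\in\Omega$,
\[
\ell_P(x)-\hat\ell_n(x)\le|\ell_P(x_0)-\hat\ell_n(x_0)|+D\,\Big\|\E s_1-\frac1n\sum_is_i\Big\| ,
\]
and each term has mean at most $D/\sqrt n$. For the lower bound, let $s$ be a unit vector along a diameter with probability $1/(2n)$, and $0$ otherwise. With probability at least $1/2$ all samples vanish, and the supremum is then $D/(2n)$.

Finally, given $P$ and $k\le n$, let $Q=\frac knP+(1-\frac kn)\delta_0$, so that $\ell_Q=\frac kn\ell_P$. Up to order, a sample of size $n$ from $Q$ consists of zeros and the first $M$ terms of an i.i.d.\ sequence from $P$, where $M\sim\mathrm{Bin}(n,k/n)$ is independent of the sequence. A binomial distribution with integer mean has that mean as a median, so $\Prob(M\le k)\ge1/2$. On this event the empirical slack is at most $\frac kn\hat\ell_k$ on $\Omega$. Therefore $r_n^\kappa(Q)\ge\frac k{2n}r_k^\kappa(P)$.
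\end{proof}

\section{Proof of Theorem~\ref{thm:upper}}

Write $A_t=t(t+1)/2$. Then $A_t\gamma_t=t$, $A_t(1-\gamma_t)=A_{t-1}$ and $x_k=A_k^{-1}\sum_{t\le k}t\,y_t$. The first lemma is the standard analysis of sliding~\cite{lanzhou}. We apply it to $B$ instead of $f$, and allow an arbitrary additional term in the gradient.

\begin{lemma}\label{lem:sliding}
In Algorithm~\ref{alg:scgs}, suppose that $g_t=u_t+\nabla B(z_t)+\delta_t$, where $u_t$ and $\delta_t$ are bounded and $\delta_t$ has mean zero given everything drawn before iteration $t$. Then, for $k\le T$,
\[
A_k\,\E[B(x_k)-B(x^*)]+\sum_{t=1}^kt\,\E\inner{u_t,y_t-x^*}\le3LD^2+\frac1{4L}\sum_{t=1}^kt^2\,\E\norm{\delta_t}^2 .
\]
\end{lemma}

\begin{proof}
The function $B$ is convex and $L$-smooth. Since $x_t-z_t=\gamma_t(y_t-y_{t-1})$ and $A_t\gamma_t^2\le2$,
\begin{align*}
A_tB(x_t)&\le A_t\big[B(z_t)+\inner{\nabla B(z_t),x_t-z_t}\big]+L\norm{y_t-y_{t-1}}^2\\
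&\le A_{t-1}B(x_{t-1})+tB(x^*)+t\inner{\nabla B(z_t),y_t-x^*}+L\norm{y_t-y_{t-1}}^2 .
\end{align*}
Substitute $\nabla B(z_t)=g_t-u_t-\delta_t$. By~\eqref{eq:icg} and Young's inequality, respectively,
\begin{align*}
t\inner{g_t,y_t-x^*}&\le\frac{LD^2}T+2L\big(\norm{y_{t-1}-x^*}^2-\norm{y_t-x^*}^2-\norm{y_t-y_{t-1}}^2\big),\\
-t\inner{\delta_t,y_t-x^*}&\le-t\inner{\delta_t,y_{t-1}-x^*}+\frac{t^2}{4L}\norm{\delta_t}^2+L\norm{y_t-y_{t-1}}^2 .
\end{align*}
The terms in $\norm{y_t-y_{t-1}}^2$ cancel, and $\E\inner{\delta_t,y_{t-1}-x^*}=0$. Summing over $t\le k$ gives the claim.
\end{proof}

We treat the two estimators together. For~\eqref{eq:plain}, let
\[
\ell_t:=\frac1b\sum_{i=1}^b\ell(\cdot,s_{\xi_{t,i}}),\qquad \tilde B:=0,\qquad \Delta':=\Delta .
\]
For~\eqref{eq:anchored}, let
\[
\ell_t:=\frac1n\sum_{i=1}^n\ell(\cdot,s_{\zeta_i}),\qquad \tilde B:=\E B(\tilde x),\qquad
\Delta':=\Delta+D\sqrt{2L\tilde B/n}+\frac\lambda8\tilde B .
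\]
In the second case $\ell_t$ does not depend on $t$. In both cases put $\phi_0:=B(x_0)$ and
\[
\phi_k:=\E B(x_k)+\frac1{A_k}\sum_{t=1}^kt\,\E\,\ell_t(y_t)\ \ge\ \E B(x_k).
\]

\begin{lemma}\label{lem:recursion}
If $b\ge12T/\lambda$, then $\phi_k\le(1+\frac\lambda7)\Delta'+\frac{13LD^2}{k(k+1)}$ for $1\le k\le T$.
\end{lemma}

\begin{proof}
Recall that $\nabla F(x,\xi)=s_\xi+\nabla B(x,\xi)$. For~\eqref{eq:plain}, take $u_t=\frac1b\sum_is_{\xi_{t,i}}$ and $e=0$. Then $\delta_t$ is the centered average of the vectors $\nabla B(z_t,\xi_{t,i})$. For~\eqref{eq:anchored}, take
\[
u_t=\frac1n\sum_is_{\zeta_i}+e,\qquad e=\frac1n\sum_i\nabla B(\tilde x,\zeta_i)-\nabla B(\tilde x).
\]
Then $\delta_t$ is the centered average of the vectors $\nabla B(z_t,\xi_{t,i})-\nabla B(\tilde x,\xi_{t,i})$, and $\E\norm e^2\le2L\tilde B/n$ by Proposition~\ref{prop:split}(a). In both cases $\inner{u_t-e,y_t-x^*}=\ell_t(y_t)-\ell_t(x^*)$, so
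\[
\E\inner{u_t,y_t-x^*}\ge\E\,\ell_t(y_t)-\ell_P(x^*)-D\,\E\norm e .
\]
As in~\cite{woodworth}, we bound the variance at $z_t$ through the point $x_{t-1}$. We have $\norm{z_t-x_{t-1}}\le2D/t$, and hence $\norm{\nabla B(z_t,\xi)-\nabla B(x_{t-1},\xi)}\le2LD/t$. Proposition~\ref{prop:split}(a) now gives, in both cases,
\[
\E\norm{\delta_t}^2\le\frac3b\Big(\frac{4L^2D^2}{t^2}+2L\phi_{t-1}+2L\tilde B\Big).
\]
Insert these bounds in Lemma~\ref{lem:sliding}. Use $\ell_P(x^*)+B(x^*)=\Delta$, together with $k/b\le1/12$ and $\frac3{2b}\sum_{t\le k}t^2\le\frac{3T}{2b}A_k\le\frac\lambda8A_k$. The result is
\begin{equation}\label{eq:recursion}
A_k\phi_k\le A_k\Delta'+\frac{13}4LD^2+\frac3{2b}\sum_{t=1}^kt^2\phi_{t-1}.
\end{equation}
We argue by induction on $k$. The induction hypothesis, and the bound $\phi_0\le LD^2/2$ for $t=1$, give $t^2\phi_{t-1}\le\frac87t^2\Delta'+26LD^2$ for $t\le k$. So the last term of~\eqref{eq:recursion} is at most $\frac\lambda7A_k\Delta'+\frac{13}4LD^2$. Dividing by $A_k$ completes the induction.
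\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:upper}]
Let $\nu=b$ for~\eqref{eq:plain} and $\nu=n$ for~\eqref{eq:anchored}. Then $\ell_t$ is the empirical slack of $\nu$ i.i.d.\ samples from $P$. Because~\eqref{eq:r} takes a supremum over $\Omega$, we have $\E\,\ell_P(y_t)\le\kappa\,\E\,\ell_t(y_t)+r_\nu^\kappa(P)$, even though $y_t$ depends on these samples. Since $\ell_P$ is affine and $\kappa\ge1$, identity~\eqref{eq:split} gives
\begin{equation}\label{eq:transfer}
\E[f(x_T)-f(x^*)]+\Delta=\E B(x_T)+\frac1{A_T}\sum_{t=1}^Tt\,\E\,\ell_P(y_t)\le\kappa\phi_T+r_\nu^\kappa(P).
\end{equation}
Part~(a) follows from Lemma~\ref{lem:recursion}.

For part~(b), Lemma~\ref{lem:recursion} applied to Step~1 gives $\tilde B\le\frac87\Delta+13LD^2/T^2$. By the arithmetic-geometric mean inequality and $\lambda n\ge T^2$, we have $D\sqrt{2L\tilde B/n}\le\frac\lambda8\tilde B+4LD^2/T^2$. So in Step~3,
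\[
\Delta'\le\Delta+\frac\lambda4\tilde B+\frac{4LD^2}{T^2}\le\Big(1+\frac{2\lambda}7\Big)\Delta+\frac{29LD^2}{4T^2}.
\]
Since $(1+\frac\lambda7)(1+\frac{2\lambda}7)\le1+\frac\lambda2$ and $\frac87\cdot\frac{29}4+13\le22$, Lemma~\ref{lem:recursion} yields $\phi_T\le(1+\frac\lambda2)\Delta+22LD^2/T^2$. Now apply~\eqref{eq:transfer}.

The number of SFO calls in~(b) is $n+3bT\le n+39T^2/\lambda\le40n$. Every call of ICG has $\beta D^2/\eta=4T$, so each run of Algorithm~\ref{alg:scgs} makes $\cO(T^2)$ LMO calls.
\end{proof}

\section{Proof of Theorem~\ref{thm:lower} and Corollary~\ref{cor:universal}}

We use two concentration inequalities. The first is the Chernoff bound: a sum of independent $[0,1]$-valued variables with mean $\mu$ is at most $\mu/2$ with probability at most $e^{-\mu/8}$. The second is from~\cite[Theorem 3.5]{pinelis}: the average of $M$ independent centered Euclidean vectors of norm at most $a$ has norm at least $u$ with probability at most $2\exp(-Mu^2/(2a^2))$.

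\begin{proof}[Proof of Theorem~\ref{thm:lower}(a)]
Put $R:=\frac12G\,r_{4N}^\kappa(\Omega)$. By Lemma~\ref{lem:basic}, $G\,r_N^\kappa(\Omega)\le16R$. Fix a universal constant $C_0\ge4$ such that
\begin{equation}\label{eq:C0}
\theta^{-2}-2e^{-\theta/8}\ge2e^{-\theta/32}\qquad\text{for all }\theta\ge C_0/2 .
\end{equation}

Suppose first that $R<C_0LD^2/N$. Let $x_+$ and $x_-$ be the endpoints of a diameter. For each sign, let the loss be $\frac L2\norm{x-x_\pm}^2$ with probability $1/(2N)$, and zero otherwise. Both problems have $\Delta=0$ and $s_\xi=0$. With probability at least $1/2$, the estimator sees only zero losses, and its output then has the same law in both problems. Since $\norm{\hat x-x_+}^2+\norm{\hat x-x_-}^2\ge D^2/2$, its expected error is at least $LD^2/(32N)$ on one of them. This proves the claim in this case. From now on, assume that $R\ge C_0LD^2/N$.

\medskip\noindent\emph{Step 1: a scale at which overfitting is not too rare.}
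Choose $P$ on the ball of radius $G$ with $r_{4N}^\kappa(P)\ge R$, and draw $s_1,\dots,s_{4N}$ i.i.d.\ from $P$. For $j\ge0$, put $\tau_j=2^{j-1}R$ and
\[
\mathcal E_j:=\big\{\text{some }x\in\Omega\text{ has }\tau_j\le\ell_P(x)\le2\tau_j\text{ and }\kappa\,\hat\ell_{4N}(x)\le\ell_P(x)\big\}.
\]
The supremum in~\eqref{eq:r} is at most $\tau_0+\sum_j2\tau_j\mathbf 1_{\mathcal E_j}$. Taking expectations gives $\sum_j2^j\,\Prob(\mathcal E_j)\ge1/2$. Hence some $j$ has $\Prob(\mathcal E_j)\ge4^{-j-1}$. Fix this $j$, and write $\mathcal E=\mathcal E_j$, $\tau=\tau_j$ and $\theta=N\tau/(LD^2)$. Then
\[
\theta\ge\frac{C_0}2,\qquad \Prob(\mathcal E)\ge\frac{R^2}{16\tau^2}\ge\frac{C_0^2}{16\theta^2}\ge\theta^{-2}.
\]

\medskip\noindent\emph{Step 2: a random problem.}
Let $\ell'$ and $\ell''$ be the empirical slacks of the first $2N$ and the last $2N$ vectors. Define on $\reals^d$ the convex function
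\[
H(x):=\frac1\tau\Big(\frac\tau2-\ell_P(x)+\ell'(x)\Big)_+^2 .
\]
Given $s_1,\dots,s_{4N}$, consider the following problem. With probability $1/2$ the loss is $H$. Otherwise it is $\ell(\cdot,s_i)$, where $i$ is uniform on $\{2N+1,\dots,4N\}$. Thus $f=(H+\ell'')/2$.

The gradient of $H$ is Lipschitz with constant $2\norm v^2/\tau$, where $v=\frac1{2N}\sum_{i\le2N}s_i-\E s_1$. Let $\mathcal E':=\{\norm v^2\le L\tau/2\}$. The vector concentration inequality and $G\le LD$ give
\[
1-\Prob(\mathcal E')\le2\exp\Big(-\frac{NL\tau}{8G^2}\Big)\le2e^{-\theta/8}.
\]
On $\mathcal E$, let $\bar x$ be a point as in the definition of that event. Then $\ell'(\bar x)$ and $\ell''(\bar x)$ are at most $2\hat\ell_{4N}(\bar x)\le4\tau/\kappa\le\tau/2$, while $\ell_P(\bar x)\ge\tau$. So $H(\bar x)=0$ and $\nabla H(\bar x)=0$. Consequently, on $\mathcal E\cap\mathcal E'$ the problem belongs to $\mathcal F(L,G)$, every loss has minimum $0$ over $\Omega$, and
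\begin{equation}\label{eq:defect}
\Delta=f(x^*)\le f(\bar x)\le2\tau/\kappa .
\end{equation}
By~\eqref{eq:C0}, $\Prob(\mathcal E\cap\mathcal E')\ge2e^{-\theta/32}$.

\medskip\noindent\emph{Step 3: the estimator fails with overwhelming probability.}
In this step we do not condition on $\mathcal E\cap\mathcal E'$. We let the estimator return a fixed point of $\Omega$ on any input for which it is undefined. Its $N$ samples involve at most $N$ of the indices $2N+1,\dots,4N$, and these indices are drawn independently of the vectors $s_i$. Let $U$ consist of the first $N$ indices in this range that were not drawn. Condition on the sequence of draws, on the internal randomness of the estimator, and on all $s_i$ with $i\notin U$. Then $\hat x$ is fixed, and the vectors $(s_i)_{i\in U}$ are still i.i.d.\ from $P$.

If $\ell_P(\hat x)\le\tau/4$, then $H(\hat x)\ge\tau/16$, because $\ell'(\hat x)\ge0$. Otherwise, the variables $\ell(\hat x,s_i)$ with $i\in U$ lie in $[0,LD^2]$ and have mean greater than $\tau/4$. By the Chernoff bound, their sum exceeds $N\tau/8$ except with probability $e^{-\theta/32}$, and then $\ell''(\hat x)\ge\tau/16$. The two cases together give
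\[
\Prob\big(f(\hat x)<\tau/32\big)\le e^{-\theta/32}.
\]

\medskip\noindent\emph{Step 4: conclusion.}
By Steps 2 and 3, $\Prob(f(\hat x)<\tau/32\mid\mathcal E\cap\mathcal E')\le1/2$. The event $\mathcal E\cap\mathcal E'$ depends only on $s_1,\dots,s_{4N}$. So some realization in it defines a problem on which $f(\hat x)\ge\tau/32$ with probability at least $1/2$. By~\eqref{eq:defect} and $\kappa\ge128$, this problem has $f(x^*)\le\tau/64$, and therefore
\[
\E[f(\hat x)-f(x^*)]\ge\tau/128 .
\]
Finally, $\kappa\Delta\le2\tau$, $LD^2/N\le\tau/2$ and $G\,r_N^\kappa(\Omega)\le16R\le32\tau$. For $\kappa=\infty$, \eqref{eq:defect} says that $\Delta=0$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:lower}(b)]
The lower bound is part~(a) with $\kappa=\infty$. We prove the upper bound. If $N<48$, then by~\eqref{eq:split} every point has error at most $\frac32LD^2\le72LD^2/N$. So assume that $N\ge48$.

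Let $P$ be the law of $s_\xi$. Since $\Delta=0$, we have $\ell_P(x^*)=0$. Use $n=\lceil N/2\rceil$ samples, compute their vectors $s_\xi$ exactly, and form the face $\Omega_n=\{x\in\Omega:\hat\ell_n(x)=0\}$. Almost surely $x^*\in\Omega_n$. So $x^*$ minimizes almost every loss over $\Omega_n$ as well, and the problem restricted to $\Omega_n$ has the same function $B$ and has $\Delta=0$.

Run Algorithm~\ref{alg:scgs} on $\Omega_n$ with the estimator~\eqref{eq:plain}, $T=\lfloor\sqrt{N/48}\rfloor$ and $b=12T$. This uses at most $N/4$ further samples. The proof of Lemma~\ref{lem:recursion} needs $D$ only as an upper bound on the diameter, so $\E B(x_T)\le13LD^2/T^2\le CLD^2/N$. Since $x_T\in\Omega_n$, Lemma~\ref{lem:basic} gives
\[
\E\,\ell_P(x_T)\le r_n^\infty(P)\le G\,r_n^\infty(\Omega)\le4G\,r_N^\infty(\Omega).
\]
Adding the two bounds and using~\eqref{eq:split} proves the claim.

Now restrict the supremum in~\eqref{eq:r} to distributions with a common minimizer. This only weakens the lower bound. The upper bound used only $P$ and, through Lemma~\ref{lem:basic}, a mixture of $P$ with $\delta_0$. Both have the common minimizer $x^*$.
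\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:universal}]
Let $c$ be the constant in Theorem~\ref{thm:lower}(a), and take $\kappa=\max\{128,K/c\}$. On the problem given by that theorem, $c\kappa\Delta\ge K\Delta$. The assumed guarantee therefore implies $LD^2/N+G\,r_N^\kappa(\Omega)\le\epsilon/c$. Hence $T^2\le4LD^2/\epsilon\le4N/c$, so $n=\cO(N)$. Also $G\,r_n^\kappa(\Omega)\le\epsilon/c$, because $n\ge N$. Theorem~\ref{thm:upper}(b) with $\lambda=1$ bounds the expected error by $\frac32\kappa\Delta+22\kappa\epsilon+\epsilon/c$.
\end{proof}

\section{Proof of Theorem~\ref{thm:cubes}}

A family $\mathcal C\subset\{0,1,*\}^M$ \emph{shatters} a set of positions if every binary pattern on that set is the restriction of a member of $\mathcal C$. The following lemma is due to Alon, Hanneke, Holzman and Moran~\cite{alon}. We include their argument for completeness.

\begin{lemma}[\cite{alon}]\label{lem:disambiguation}
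If $\mathcal C$ shatters no set of more than $k$ positions, then there is $\mathcal H\subset\{0,1\}^M$ with $|\mathcal H|\le(M+1)^{k\log_2(M+1)}$ such that every member of $\mathcal C$ agrees with some member of $\mathcal H$ wherever it is not $*$.
\end{lemma}

\begin{proof}
Let $\sigma(\mathcal C)\le(M+1)^k$ be the number of shattered sets. It is at least $1$ if $\mathcal C$ is nonempty, and $0$ otherwise. Let $\mathcal C_{i,y}$ be the subfamily with value $y\in\{0,1\}$ at position $i$. A set shattered by $\mathcal C_{i,0}$ or $\mathcal C_{i,1}$ omits $i$ and is shattered by $\mathcal C$. If it is shattered by both, then $\mathcal C$ also shatters its union with $\{i\}$. Hence $\sigma(\mathcal C_{i,0})+\sigma(\mathcal C_{i,1})\le\sigma(\mathcal C)$.

Given a member of $\mathcal C$, scan the positions in order. At position $i$, let $y$ maximize $\sigma(\mathcal C_{i,y})$, with ties broken toward $0$. If the member has value $1-y$, write $1-y$, mark $i$, and replace $\mathcal C$ by $\mathcal C_{i,1-y}$. Otherwise write $y$. Each mark at least halves $\sigma$, and the family stays nonempty. So there are at most $k\log_2(M+1)$ marks. The set of marks determines the written vector, which gives the bound on $|\mathcal H|$.
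\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:cubes}]
\emph{Lower bound.} Take an $8\kappa$-cube of dimension $k\le n$ and height $h$. Let $P$ select each of its vectors with probability $1/(2n)$, and $0$ otherwise. In a sample of size $n$, let $I$ be the set of indices never selected, and let $M$ be the number of selections. Then $\E|I|\ge k/2$ and $\E M=k/2$. We have $\ell_P(x_I)\ge|I|h/(2n)$ and $2\kappa\,\hat\ell_n(x_I)\le Mh/(4n)$. Therefore $r_n^{2\kappa}(P)\ge kh/(8n)$.

\medskip\noindent\emph{Upper bound.} Write $q=q_n^\kappa(\Omega)$. A unit vector along a diameter shows that $q\ge D$. Fix $P$ on the unit ball, and for $0<h\le D$ put
\[
W_h:=\sup_{x\in\Omega}\Big(P\{s:\ell(x,s)\ge h\}-\frac2n\sum_{i=1}^n\mathbf 1\{\ell(x,s_i)>h/\kappa\}\Big)_+ .
\]
We bound $\E W_h$ by symmetrization for shifted processes, as in~\cite{zhivotovskiy}. Let $s_1',\dots,s_n'$ be an independent sample. By Jensen's inequality,
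\[
n\,\E W_h\le\E\sup_{x\in\Omega}\Big(\sum_{i=1}^n\big[\mathbf 1\{\ell(x,s_i')\ge h\}-2\cdot\mathbf 1\{\ell(x,s_i)>h/\kappa\}\big]\Big)_+ .
\]
The right side is unchanged if each pair $(s_i,s_i')$ is swapped independently with probability $1/2$. Condition on the $2n$ vectors before swapping. Each $x$ labels a vector $s$ by $1$ if $\ell(x,s)\ge h$, by $0$ if $\ell(x,s)\le h/\kappa$, and by $*$ otherwise. A shattered set of size $k\le2n$ is a $\kappa$-cube of height $h$. Any $\lceil k/2\rceil\le n$ of its vectors also form one, so $k\le2q/h$. Let $\mathcal H$ be given by Lemma~\ref{lem:disambiguation} with $M=2n$. For each $x$, some $\chi\in\mathcal H$ satisfies
\[
\mathbf 1\{\ell(x,\cdot)\ge h\}\le\chi\le\mathbf 1\{\ell(x,\cdot)>h/\kappa\}\qquad\text{at all $2n$ positions.}
\]
So the supremum is at most $\max_{\chi\in\mathcal H}(\sum_iY_i^\chi)_+$, where $Y_i^\chi$ is the value of $\chi$ at the second member of the swapped pair $i$, minus twice its value at the first. For fixed $\chi$, these variables are independent. Each is constantly $0$, constantly $-1$, or uniform on $\{1,-2\}$. In every case $\E\exp(Y_i^\chi/3)\le1$. Jensen's inequality and a union bound now give
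\[
\E W_h\le\frac3n\,\E\log(1+|\mathcal H|)\le\frac{Cq\log^2(2n)}{nh},
\]
where the last step uses $h\le D\le q$.

Next, $\ell_P(x)=\int_0^DP\{s:\ell(x,s)\ge h\}\,dh$, and $\int_0^D\mathbf 1\{\ell(x,s_i)>h/\kappa\}\,dh\le\kappa\,\ell(x,s_i)$, also for $\kappa=\infty$. Hence
\[
\sup_{x\in\Omega}\big(\ell_P(x)-2\kappa\,\hat\ell_n(x)\big)_+\le\frac Dn+\int_{D/n}^DW_h\,dh .
\]
Taking expectations gives $r_n^{2\kappa}(P)\le Cq\log^3(2n)/n$.

\medskip\noindent\emph{Gaussian width.} Take a $\kappa$-cube of dimension $k$ and height $h$, and let $\Lambda(x)=(\ell(x,s_i))_{i\le k}$. Let $z\in[h/2,h]^k$ and $a\in\reals^k$. With $I=\{i:a_i>0\}$, we have $\inner{a,\Lambda(x_I)-z}\ge0$. So no hyperplane strictly separates $z$ from the compact convex set $\Lambda(\Omega)$, and therefore $[h/2,h]^k\subset\Lambda(\Omega)$.

It follows that $s_1,\dots,s_k$ are linearly independent. Let $u_1,\dots,u_k$ be the dual basis of their span. Since $\inner{s_i,u_i}=1$, we have $\norm{u_i}\ge1$. The orthogonal projection of $x$ onto the span is $\sum_i\inner{s_i,x}u_i$. So the projection of $\Omega$ contains a translate of $\{\sum_it_iu_i:|t_i|\le h/4\}$. Orthogonal projections do not increase Gaussian width, and hence
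\[
w(\Omega)\ge\frac h4\sum_{i=1}^k\E|\inner{Z,u_i}|\ge\frac{kh}4\sqrt{\frac2\pi}\ge\frac{kh}6 .
\]
Finally, $w(\Omega)=\frac12\E\max_{x,y\in\Omega}\inner{Z,x-y}\le D\sqrt d/2$.
\end{proof}

\section{Proofs for the Examples}

We need the following form of the matrix Chernoff bound.

\begin{lemma}\label{lem:chernoff}
Let $M_1,\dots,M_n$ be i.i.d.\ symmetric $m\times m$ matrices with $0\preceq M_i\preceq aI$, and let $\lambda\in(0,1]$. Let $Y$ be the largest eigenvalue of $\E M_1-\frac{1+\lambda}n\sum_iM_i$. Then $\E Y_+\le2a\log(m+1)/(\lambda n)$.
\end{lemma}

\begin{proof}
We may take $a=1$. Put $t=\lambda/(1+\lambda)$, so that $t\le1-e^{-\lambda}$. By convexity, $e^{-\lambda u}\le1-tu$ on $[0,1]$. Hence $\log\E e^{-\lambda M_i}\preceq\E e^{-\lambda M_i}-I\preceq-t\,\E M_1$. By~\cite[Lemma 3.4]{tropp}, independent symmetric matrices $X_i$ satisfy $\E\tr\exp(\sum_iX_i)\le\tr\exp(\sum_i\log\E e^{X_i})$. Apply this to the matrices $-\lambda M_i$ together with the constant matrix $nt\,\E M_1$. We obtain $\E e^{ntY}\le m$. So $\E Y_+\le\log(m+1)/(nt)$ by Jensen's inequality, and $t\ge\lambda/2$.
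\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:examples}]
(a) Let $\Omega=\mathcal A(\mathcal S_m)$ with $\mathcal A$ linear, and let $\norm s\le1$. Since $\tr X=1$ on $\mathcal S_m$, we can write $\ell(\mathcal AX,s)=\inner{M(s),X}$ with $M(s)$ symmetric. These values lie in $[0,D]$, so $0\preceq M(s)\preceq DI$. The maximum of a linear function over $\mathcal S_m$ is a largest eigenvalue, so Lemma~\ref{lem:chernoff} applies. A polytope with vertices $v_1,\dots,v_m$ is the image of $\mathcal S_m$ under $X\mapsto\sum_jX_{jj}v_j$. The unit nuclear norm ball is the image of $\mathcal S_{p+q}$ under the map that returns twice the upper right $p\times q$ block.

In the remaining parts, it suffices to prove the upper bound for $\kappa=2$ and the lower bound for $\kappa=\infty$.

\smallskip
(b) Here $D=\sqrt2$, and the upper bound is~(a). Let $v_j=e_j$ for the simplex and $v_j=e_je_j^\top$ for $\mathcal S_m$, so that $\ell(v_i,v_j)=\mathbf 1\{i=j\}$. Let $P$ select each $v_j$ with probability $p=\log(m)/(4n)\le1/(4m)$, and $0$ otherwise. The number $U$ of indices missing from the sample has mean $\mu=m(1-p)^n\ge me^{-2pn}\ge1$. Also $\E U^2\le\mu+\mu^2$, since $(1-2p)^n\le(1-p)^{2n}$. Thus $\Prob(U>0)\ge\mu^2/\E U^2\ge1/2$. A missing index $j$ has $\hat\ell_n(v_j)=0$ and $\ell_P(v_j)=p$. So $r_n^\infty(P)\ge p/2$.

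\smallskip
(c) The lower bound is in Lemma~\ref{lem:basic}. By translation and scaling, let $\Omega$ be the unit ball, so that $\ell(x,s)=\norm s+\inner{s,x}$. Given $P$, choose a unit vector $e$ with $\E s=\norm{\E s}\,e$. Let $s^\perp$ be the component of $s$ orthogonal to $e$, and put $\mu=\ell_P(-e)=\min_\Omega\ell_P$. Then
\[
\E s^\perp=0,\qquad\norm{s^\perp}^2=\ell(e,s)\,\ell(-e,s)\le2\ell(-e,s).
\]
So $v=\frac1n\sum_is_i^\perp$ has $\E\norm v^2\le2\mu/n$. For $x\in\Omega$, let $x'=\inner{x,e}e$. Then $\ell_P(x)=\ell_P(x')\ge\mu$ and $\hat\ell_n(x)\ge\hat\ell_n(x')-\norm v$. Therefore
\[
\ell_P(x)-2\hat\ell_n(x)\le\frac43\Big(\ell_P(x')-\frac32\hat\ell_n(x')\Big)+\Big(2\norm v-\frac\mu3\Big).
\]
The first bracket is largest at $x'=e$ or $x'=-e$. By Lemma~\ref{lem:chernoff} for $\operatorname{diag}(\ell(e,s),\ell(-e,s))$, the positive part of its maximum has mean at most $8\log(3)/n$. The second bracket vanishes if $\mu=0$. Otherwise it is at most $3\norm v^2/\mu$, whose mean is at most $6/n$. Hence $r_n^2(\Omega)\le18/n$.

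\smallskip
(d) Here $D=a\sqrt d$. The slack of the cube is the sum of the slacks of its $d$ coordinate intervals. Part~(a) for an interval gives $r_n^2(\Omega)\le2ad\log(3)/n$, and Lemma~\ref{lem:basic} gives $r_n^2(\Omega)\le2D/\sqrt n$. For the lower bound, put $k=\min\{n,d\}$, and take $k$ disjoint blocks of $\lfloor d/k\rfloor\ge d/(2k)$ coordinates. Their normalized indicator vectors form an $\infty$-cube of height $D/\sqrt{2k}$. Theorem~\ref{thm:cubes} gives $r_n^\infty(\Omega)\ge D\sqrt{k/2}\,/(8n)$.
\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:spectral}]
Apply Theorem~\ref{thm:upper}(b) with $\kappa=1+\lambda$, and then Theorem~\ref{thm:examples}(a). The expected error is at most
\[
2\lambda\Delta+\frac{44LD^2}{T^2}+\frac{2GD\log(m+1)}{\lambda n}.
\]
Take $\lambda=\epsilon/(\epsilon+6\bar\Delta)$, $T=\lceil\sqrt{132LD^2/\epsilon}\,\rceil$ and $n=\lceil\lambda^{-1}\max\{T^2,\,6GD\log(m+1)/\epsilon\}\rceil$. Each term is then at most $\epsilon/3$, and the oracle counts are $\cO(n)$ and $\cO(T^2)$.
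\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:sgd}]
Let $m=\lceil\sqrt{8N}\,\rceil$, so that $3\le m\le4\sqrt N$. Let $\Omega$ be the standard simplex in $\reals^{m+1}$, and write $x^{(j)}$ for the coordinates of $x$. Take $F(x,\xi)=x^{(\xi)}$, with $\xi$ uniform on $\{1,\dots,m\}$. All losses are minimized at $e_{m+1}$, and $f(x)=(1-x^{(m+1)})/m$.

Consider a step from $x$ with a batch of size $b\le\sqrt N\le m/2$, and let $S$ be the set of sampled coordinates. The batch gradient $g$ is nonnegative and supported on $S$. With step size $\eta$, the next iterate has coordinates $(x^{(j)}-\eta g^{(j)}+\mu)_+$, where $\mu$ makes their sum equal to one. The sum is at most one at $\mu=0$, so $\mu\ge0$. Every coordinate outside $S$ therefore increases by exactly $\mu$. There are at least $m/2$ such coordinates, so
\[
\mu\le\frac2m\sum_{j\in S}x^{(j)},\qquad\text{and hence}\qquad\E[\mu\mid x]\le\frac{2b}{m^2}.
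\]
Thus $x^{(m+1)}$ never decreases along the iterates, and its final value has mean at most $\frac1{m+1}+\frac{2N}{m^2}\le\frac12$. No convex combination of the iterates has a larger last coordinate than the final iterate. Its expected error is therefore at least $1/(2m)\ge1/(8\sqrt N)$.
\end{proof}

\end{document}
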